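# When Is the Regular Simplex Attainable? A Sharp Temperature Threshold for Supervised Contrastive Learning under Long-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The fully balanced contrastive loss (FBCL) is minimized by a regular simplex for all class sizes, but it is not known when optimization can reach this geometry. We show that for unit-norm features in dimension $h$ the answer changes at the temperature scale $\tau_h=(h\log^2h)^{-1/3}$. For large $h$ and temperatures above a constant multiple of $\tau_h$, every second-order critical point is class-collapsed, for any number of classes and any imbalance. Its centers form a regular simplex whenever one fits, and gradient descent finds that simplex from almost every initialization. At a smaller constant multiple of $\tau_h$, in infinitely many dimensions, we construct spurious local minima in which one class keeps almost all of its variance. The threshold is therefore sharp up to a constant factor. Both results also hold for the standard supervised contrastive loss on balanced data, whose landscape had been conjectured to be benign.

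## 1 Introduction

On balanced data, the supervised contrastive loss (SCL) of Khosla et al. (2020) is minimized when each class collapses to a vertex of a regular simplex (Graf et al., 2021). Jeong et al. (2026) showed that imbalance destroys this optimum for SCL and also for its balanced variant BCL (Zhu et al., 2022). They restored it with FBCL, which gives every class the same total anchor weight.

These results concern global minimizers of a nonconvex function, whereas training is a local search. Jeong et al. leave open whether the simplex is attainable, how this depends on the temperature $\tau$, and what happens when the number of classes $K$ exceeds $h+1$. The temperature plays no role in their description of the optimum. We show that it decides whether local search can fail.

The difficulty appears at low temperature. Negative pairs then carry exponentially little weight, and the positive pairs alone do not force collapse, since any equidistant arrangement of a class suits them equally well. A class may also span the whole space, so rank-deficiency arguments do not apply.

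Our contributions are the following, with $\tau_h=(h\log^2h)^{-1/3}$.

- For large $h$ and $\tau\ge C_0\tau_h$, we prove that every second-order critical point is class-collapsed, with constants independent of $K$ and of the class sizes. For $K\le h+1$, gradient descent converges to the regular simplex from almost every initialization.
- We prove that the threshold is optimal, including its logarithmic factor. At $\tau=\tau_h/C_1$ there are spurious local minima, already for two classes.
- The same statements hold for SCL on balanced data. The benign-landscape conjecture for normalized features is thus true above the threshold and false in general.

## 2 Related Work

**Global optima.** Vock et al. (2026) proved uniqueness and collapse of the SCL optimum for all temperatures and class sizes when $K\le h$. Nguyen et al. (2026) describe imbalanced optima by a convex program. Jiang et al. (2024) and Alcala et al. (2026) study cross-entropy optima for $K>h+1$. These results concern global minimizers.

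**Optimization landscapes.** Yaras et al. (2022) established a benign landscape for cross-entropy with normalized features, and conjectured the same for SCL on numerical evidence. The closest result to ours is by Behnia and Thrampoulidis (2024). They relax the sphere to the ball and show that local minima of SCL are global if $h>K$ and $\tau>2/\log\frac{B-1}{B_{\max}-1}$, where $B$ is the number of samples and $B_{\max}$ is the largest class size. This condition requires at least $\tau>2/\log(2h)$, and it becomes arbitrarily restrictive when one class dominates. They conjecture that it can be relaxed.

**Techniques.** The idea of exchanging two samples of a class is due to Behnia and Thrampoulidis. Averaging the Hessian over random tangent directions follows Mei et al. (2017), and the passage from rank deficiency to global optimality is standard for the factorization of Burer and Monteiro (2003). Our construction uses the quadratic phases of mutually unbiased bases (Wootters and Fields, 1989). Its stability proof draws on prestress stability (Connelly and Whiteley, 1996) and rank-sparsity incoherence (Chandrasekaran et al., 2011).

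## 3 Preliminaries

We use the setting of Jeong et al. (2026), with an arbitrary temperature. The features $z_1,\dots,z_B\in\mathbb S^{h-1}$ are free variables and form the rows of $Z$. Sample $i$ has label $y_i\in[K]$, where $K\ge2$. Class $y$ has $B_y\ge2$ samples, center $\bar z_y$ and intra-class variance $V_y=1-\|\bar z_y\|^2$. Write
$$\beta=1/\tau,\qquad g_{ij}=z_i\cdot z_j,\qquad d_{ij}=1-g_{ij},\qquad a_i=1/B_{y_i}.$$

**Definition 1 (Loss).** Fix $\kappa\in[1,2]$. Let $\pi_{ij}=1/(B_y-1)$ if $i\ne j$ both lie in class $y$, and $\pi_{ij}=0$ otherwise. Let $\omega_{ij}=\pi_{ij}$ if $y_i=y_j$, and $\omega_{ij}=\kappa a_j$ otherwise. Define
$$\mathcal L(Z)=\sum_i a_i\Big(\log\Gamma_i-\beta\sum_j\pi_{ij}g_{ij}\Big),\qquad \Gamma_i=\sum_j\omega_{ij}e^{\beta g_{ij}}.\tag{1}$$

For $\kappa=1$ this is $K\mathcal L_{\rm FBCL}$. If every class has size $n$ and $\kappa=n/(n-1)$, it is $K\mathcal L_{\rm SCL}$ up to an additive constant.

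**Definition 2 (Collapse and regular simplex).** A class is *collapsed* if its features coincide, and $Z$ is *class-collapsed* if every class is. Unit vectors $\zeta_1,\dots,\zeta_K$ form a *regular simplex* if $\zeta_y\cdot\zeta_k=-1/(K-1)$ for $y\neq k$.

**Definition 3 (Second-order critical point).** A configuration is *second-order critical* if the Riemannian gradient of $\mathcal L$ on $(\mathbb S^{h-1})^B$ vanishes there and the Hessian is positive semidefinite.

## 4 Attainability of the Regular Simplex under Long-Tailed Distributions

Section 4.1 derives the local optimality conditions. Section 4.2 treats temperatures above the threshold, and Section 4.3 shows that the threshold cannot be lowered.

### 4.1 Local optimality conditions

Define
$$p_{ij}=\frac{\omega_{ij}e^{\beta g_{ij}}}{\Gamma_i},\qquad \tilde p_{ij}=\frac{\omega_{ij}e^{\beta g_{ij}}}{\Gamma_j},\qquad w_{ij}=p_{ij}+\tilde p_{ij}-2\pi_{ij},$$
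$$\nu_i=\sum_{j:y_j\ne y_i}p_{ij},\qquad c_i=\sum_j\tilde p_{ij},\qquad \lambda_i=\sum_jw_{ij}g_{ij},\qquad S_{ij}=a_i(w_{ij}-\lambda_i\mathbf 1_{i=j}).$$
Thus $\nu_i$ is the softmax weight that anchor $i$ gives to negatives. Since $a_i\tilde p_{ij}=a_jp_{ji}$, the matrix $S$ is symmetric. Differentiating (1) shows that $Z$ is critical if and only if
$$\sum_jw_{ij}z_j=\lambda_iz_i\ \text{ for all }i,\qquad\text{that is,}\qquad SZ=0.\tag{2}$$
For tangent vectors $\delta_i\perp z_i$,
$$\beta^{-1}\operatorname{Hess}\mathcal L[\delta,\delta]=\sum_{i,j}S_{ij}\,\delta_i\cdot\delta_j+\beta\sum_ia_i\operatorname{Var}_{j\sim p_i}(\delta_i\cdot z_j+z_i\cdot\delta_j).\tag{3}$$

Put $\varepsilon=(2\beta+3)/(h-2)$ and $H(x,x')=(x-x')\log(x/x')$.

**Lemma 1.** At a second-order critical point, every $u\in\mathbb R^B$ satisfies
$$u^\top Su\ge-\varepsilon\sum_ia_i(1+c_i)u_i^2.\tag{4}$$
Moreover, for every class $\mathcal C$ and every orthogonal projection $P$ of rank at least $h-1$,
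$$\sum_{i\in\mathcal C,\,k\notin\mathcal C}w_{ik}\,Pz_i\cdot Pz_k\le\varepsilon\sum_{i\in\mathcal C,\,k\notin\mathcal C}w_{ik}\|Pz_i\|^2.\tag{5}$$

**Lemma 2.** At a second-order critical point, let $i\ne j$ lie in the same class, and put $t_{ij}=\lambda_i+\lambda_j+2w_{ij}$. Then
$$E_{ij}:=H(p_{ij},p_{ji})+\sum_{k\ne i,j}\big[H(p_{ik},p_{jk})+H(\tilde p_{ik},\tilde p_{jk})\big]=\beta t_{ij}d_{ij}\le\beta\varepsilon(2+c_i+c_j)d_{ij}.\tag{6}$$

Both lemmas are proved in Appendix A.1.

### 4.2 Attainability above the threshold

**Theorem 1.** There are absolute constants $C_0,h_0$ such that the following holds for $h\ge h_0$ and $\tau\ge C_0\tau_h$. For every $K$ and all class sizes, every second-order critical point of $\mathcal L$ is class-collapsed. If $K\le h+1$, its centers form a regular simplex and it is a global minimizer.

The proof, in Appendices A.2 and A.3, bounds the center of a suitably chosen uncollapsed class from both sides. The class must give little weight to negatives, which forces $\|\bar z_y\|\gtrsim\tau\log h$. It must also resist contraction toward its center, which forces $\|\bar z_y\|^2\lesssim1/(\tau h)$. The two bounds are compatible only if $\tau\lesssim\tau_h$.

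**Corollary 1.** Under the assumptions of Theorem 1, Riemannian gradient flow converges from almost every initialization to a class-collapsed configuration, which is a regular simplex if $K\le h+1$. The same holds for Riemannian gradient descent with renormalization and any sufficiently small constant step size.

### 4.3 Spurious local minima below the threshold

For a single class of $n$ features, consider the loss without negatives,
$$\mathcal F(Z)=\sum_{i=1}^n\Big(\log\operatorname*{avg}_{j\ne i}e^{\beta g_{ij}}-\beta\operatorname*{avg}_{j\ne i}g_{ij}\Big)\ge0.$$

**Proposition 1.** There are absolute constants $c,C>0$, an infinite increasing sequence of dimensions $h$ with bounded consecutive ratios, and sizes $n=n(h)\le15h$ with the following property. If $h^{-3/5}\le\tau\le\tau_h/C$, then $\mathcal F$ has a critical point $Z^*$ such that:

1. $\operatorname{Hess}\mathcal F[\delta,\delta]\ge h^{-1}\|\delta\|^2$ for all $\delta$ orthogonal to the rotation orbit of $Z^*$;
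2. some unit vector $o$ satisfies $z_i^*\cdot o\ge c\,\tau_h\log h$ for all $i$;
3. the center of $Z^*$ has norm at most $C\tau_h\log h$.

This class is rigid and widely spread, yet it lies in an open hemisphere. The other classes can sit on the opposite side, too far away to disturb it.

**Theorem 2.** There is an absolute constant $C_1$ such that the following holds for all large $h$ in this sequence. Let $2\le K\le h^2$ and $B_1=n(h)$, and let the other class sizes be arbitrary. If $h^{-3/5}\le\tau\le\tau_h/C_1$, then $\mathcal L$ has a non-global local minimizer with $V_1\ge0.99$. From a nonempty open set of initializations, gradient flow keeps $V_1\ge0.99$ for all time.

Taking all class sizes equal gives the result for SCL. Appendix B contains the proofs.

## 5 Discussion

Our results concern free features and the full-batch loss. They do not cover partial class coverage in mini-batches, or SCL and BCL on imbalanced data. For $K>h+1$ we prove collapse but do not identify the centers.

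The threshold is a worst-case, asymptotic one. We have not optimized the constants, and the construction needs very large dimensions. Theorem 2 covers a sequence of dimensions and a window of temperatures, which is enough to show that Theorem 1 cannot be improved by more than a constant factor. It does not say that a random initialization is likely to be trapped.

## 6 Conclusion

Structural balancing removes the class sizes not only from the optimum of FBCL but also from the condition under which local search reaches it. That condition involves only the temperature and the dimension, and its exact order is $\tau\gtrsim(h\log^2h)^{-1/3}$.

## Appendix A. Proofs above the Threshold

Constants in $\lesssim$ and $O(\cdot)$ are absolute. The function $H$ is jointly convex and homogeneous, hence subadditive. It also satisfies
$$(x-x')^2\le\max(x,x')H(x,x'),\qquad\Big(\sum_k|x_k-x'_k|\Big)^2\le\sum_k(x_k+x'_k)\sum_kH(x_k,x'_k).\tag{7}$$

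### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** In (3) take $\delta_i=u_i(v-(v\cdot z_i)z_i)$, where $v$ is standard Gaussian. Then $\mathbb E\,\delta_i\cdot\delta_j=u_iu_j(h-2+g_{ij}^2)$ and $\mathbb E(\delta_i\cdot z_j+z_i\cdot\delta_j)^2\le2u_i^2+2u_j^2$. Hence
$$(h-1)u^\top Su\ge\sum_{i,j}a_iw_{ij}(1-g_{ij}^2)u_iu_j-2\beta\sum_ia_i(1+c_i)u_i^2.$$
Since $\sum_j|w_{ij}|\le3+c_i$, this gives (4).

For (5), rotate only the class $\mathcal C$ by $e^{tA}$, where $A$ is antisymmetric on the range of $P$ with independent standard Gaussian entries above the diagonal. Nonnegativity of the second derivative gives
$$\sum_{i\in\mathcal C,\,k\notin\mathcal C}w_{ik}\big[z_k\cdot A^2z_i+\beta(z_k\cdot Az_i)^2\big]\ge0.$$
Now use $\mathbb EA^2=-(\operatorname{rank}P-1)P$ and $\mathbb E(z_k\cdot Az_i)^2\le\|Pz_i\|^2$. ∎

**Proof of Lemma 2.** Subtract equations (2) for $i$ and $j$, and take the inner product with $z_i-z_j$:
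$$\sum_{k\ne i,j}(p_{ik}-p_{jk}+\tilde p_{ik}-\tilde p_{jk})(g_{ik}-g_{jk})=t_{ij}d_{ij}.$$
With $\Delta_{ij}=\log(\Gamma_i/\Gamma_j)=\log(p_{ji}/p_{ij})$ we have
$$\beta(g_{ik}-g_{jk})=\log(\tilde p_{ik}/\tilde p_{jk})=\log(p_{ik}/p_{jk})+\Delta_{ij}.$$
The identity follows because $\sum_{k\ne i,j}(p_{ik}-p_{jk})=p_{ji}-p_{ij}$. The inequality is (4) with $u=\mathbf 1_i-\mathbf 1_j$. ∎

### A.2 Proof of Theorem 1: class collapse

Take $C_0\ge1$ and $h$ large, so that $(\beta+1)\varepsilon\le h^{-0.3}$. Suppose that a second-order critical point is not class-collapsed. Among the samples of uncollapsed classes, let $i_0$ minimize $\Gamma_i$. Let $\mathcal C$ be its class and $n=|\mathcal C|$. Below, $i$ and $j$ range over $\mathcal C$, $\langle\cdot\rangle$ is the average over $i\in\mathcal C$, and $\bar\nu=\langle\nu_i\rangle$.

**Step 1: the weight of negatives.** With $\varepsilon'=\varepsilon(1+\max_ic_i)$, we claim that
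$$\bar\nu\le\varepsilon'+\min\Big\{\max_j\frac{1-\nu_j}n,\ \max_{i\ne j}(p_{ji}-\pi_{ji})_+\Big\}.\tag{8}$$
Taking $u=\mathbf 1_j$ and $u=\mathbf 1_{\mathcal C}$ in (4) gives $\lambda_j\le\varepsilon'$ and $\langle\lambda_i\rangle\le\varepsilon'-2\bar\nu$. Therefore
$$\sum_{i\ne j}t_{ij}=2n(n-1)\langle\lambda_i\rangle-4n\bar\nu\le2n^2\varepsilon'-4n^2\bar\nu.$$

If $z_i\ne z_j$, then $t_{ij}\ge0$ by (6). For each $i$, fix $j=j(i)$ with $z_j\ne z_i$. If $i'\in\mathcal C\setminus\{i\}$ has $z_{i'}=z_i$, then
$$t_{ii'}=2\lambda_i+2w_{ii'}\ge-2\lambda_j-4w_{ij}+2w_{ii'}\ge-2\varepsilon'-4(p_{ji}-\pi_{ji}),$$
where we used $p_{ii'}\ge p_{ij}$. For fixed $i$, the sum of $p_{ji}=p_{ji'}$ over these $i'$ is at most $1-\nu_j$. Summing over all pairs proves (8).

**Step 2: uniformity within the class.** We show that
$$c_i\le7,\qquad\nu_i\le\tfrac34,\qquad\Delta_{ij}^2\lesssim E_{ij}\lesssim\beta\varepsilon d_{ij},\qquad\sum_{k\notin\mathcal C}w_{ik}\le5\nu_i.\tag{9}$$
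Samples of collapsed classes have $\Gamma_k\ge e^\beta$. Hence every sample has $\Gamma_k\ge\min(\Gamma_{i_0},e^\beta)$.

Suppose first that $\Gamma_{i_0}>2e^\beta$. Then $\nu_i>1/2$ throughout $\mathcal C$. Put $\hat\Gamma_k=\sum_la_le^{\beta g_{kl}}$, including $l=k$, so that $Ke^{-\beta}\le\hat\Gamma_k\le2\Gamma_k$. Let $M(t)$ be the total $a$-weight of $\{k:\hat\Gamma_k\le t\}$. Summing $a_ka_le^{\beta g_{kl}}\ge a_ka_l(1+\beta g_{kl})$ over this set gives $tM(t)\ge M(t)^2$. Thus $M(t)\le\min(t,K)$, and
$$A_i:=\sum_k\frac{\omega_{ik}}{\Gamma_k}\le4\sum_k\frac{a_k}{\hat\Gamma_k}=4\int_{Ke^{-\beta}}^\infty\frac{M(t)}{t^2}\,dt\le4(\beta+1).$$
By Jensen's inequality and (4),
$$c_i\log(c_i/A_i)\le\beta\sum_k\tilde p_{ik}g_{ik}\le\beta(3+\lambda_i)\le3\beta+\beta\varepsilon(1+c_i).$$
So $c_i\lesssim\beta+1$, and $\varepsilon'<1/4$. Now (8) gives $\bar\nu<1/2$, a contradiction.

Therefore $\Gamma_k\ge\Gamma_{i_0}/2$ for all $k$, and $c_{i_0}\le2$. If some $c_i>7$, subadditivity in (6) gives $c_i-3\le2\beta\varepsilon(4+c_i)$, which is impossible. So $c_i\le7$ and $E_{ij}\lesssim\beta\varepsilon d_{ij}$. By (8), some $\nu_j\le1/2$. Since $(\nu_i-\nu_j)^2\le E_{ij}$, all $\nu_i\le3/4$.

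Next let $\Gamma_i\ge\frac12\max_j\Gamma_j$, so that $\tilde p_{ik}\ge p_{ik}/2$ for $k\in\mathcal C$. Put $\Phi(x)=x(e^x-1)$ and $\phi_k=\beta(g_{jk}-g_{ik})$. Since $\Phi(x)\gtrsim\min(x^2,1)$,
$$E_{ij}\ge p_{ij}\Phi(\Delta_{ij})+\sum_{k\in\mathcal C\setminus\{i,j\}}p_{ik}\big[\Phi(\phi_k+\Delta_{ij})+\tfrac12\Phi(\phi_k)\big]\gtrsim\min(\Delta_{ij}^2,1).$$
Applied to the largest $\Gamma_i$, this shows that all $\Gamma_j$ in $\mathcal C$ agree within a factor of $2$. The estimate then applies to every pair. Finally, $\tilde p_{ik}=p_{ik}\Gamma_i/\Gamma_k\le4p_{ik}$ for all $k$. This proves (9).

**Step 3: the center is large.** Let $\mu$ be the center of $\mathcal C$. Put $m=\|\mu\|^2$ and $f_k=z_k\cdot\mu$ for every sample $k$. Put $x_i=\operatorname{avg}_{j\ne i}g_{ij}$ and $\bar x=\langle x_i\rangle$, so that $f_i=x_i+(1-x_i)/n$. Define
$$R_{ij}=\frac{(n-1)p_{ij}}{1-\nu_i},\qquad D_i=\operatorname*{avg}_{j\ne i}H(R_{ij},1),\qquad D_i'=\operatorname*{avg}_{j\ne i}H(R_{ji},1),\qquad D=\langle D_i\rangle=\langle D'_i\rangle.$$
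Each row of $R$ has average $1$. Since $0\le R-1-\log R\le H(R,1)$, we can write
$$\log R_{ij}=\beta(g_{ij}-x_i)-\gamma_i,\qquad0\le\gamma_i\le D_i.$$

For $k\in\mathcal C$ we have $\tilde p_{ik}=p_{ki}$. Keep only these terms in (6) and use convexity:
$$\operatorname*{avg}_{j\ne i}E_{ij}\ge\tfrac14\operatorname*{avg}_{k\in\mathcal C\setminus\{i\}}\operatorname*{avg}_{j\ne k}H(R_{ki},R_{kj})\ge\tfrac14D'_i.$$
Together with (7) and $\operatorname{avg}_jR_{ji}\le4c_i$, this yields
$$D_i',\,D\lesssim\beta\varepsilon,\qquad\operatorname*{avg}_{j\ne i}|R_{ji}-1|\lesssim\sqrt{D_i'}.\tag{10}$$
In particular $(p_{ji}-\pi_{ji})_+\lesssim\sqrt{\beta\varepsilon}$, and (8) gives $\bar\nu\le h^{-1/7}$.

Let $\mu'$ be the center of another class. By Jensen's inequality,
$$4\bar\nu\ge\Big\langle\frac{\nu_i}{1-\nu_i}\Big\rangle\ge\big\langle e^{\beta z_i\cdot\mu'-\beta x_i-\gamma_i}\big\rangle\ge e^{-2\beta\sqrt m-D}.$$
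Hence $\beta\sqrt m\ge\frac1{15}\log h$. In particular $\beta\ge1$, so $\varepsilon\le6\beta/h$. We obtain
$$\beta\sqrt m\ge1,\qquad\frac m\varepsilon\gtrsim\frac{h\log^2h}{\beta^3}\ge C_0^3.\tag{11}$$

**Step 4: a contraction test.** Put
$$\xi_i=1-f_i/m,\qquad s=\langle\xi_i^2\rangle^{1/2},\qquad\mathcal N=\langle\nu_i(1-x_i)\rangle.$$
Here $\mathcal N>0$ because $\mathcal C$ is not collapsed. Let $u$ equal $\xi$ on $\mathcal C$ and zero elsewhere, and let $P$ project onto $\mu^\perp$. Write $\sum_\times[\,\cdot\,]$ for $\frac1n\sum_{i\in\mathcal C,k\notin\mathcal C}w_{ik}[\,\cdot\,]$. By (2), $\sum_{j\in\mathcal C}S_{ij}f_j=-\frac1n\sum_{k\notin\mathcal C}w_{ik}f_k$. Expanding the quadratic form therefore gives
$$\begin{aligned}u^\top Su&=\frac1n\sum_{i,j}w_{ij}d_{ij}+\sum\nolimits_\times\Big[\Big(2-\frac{f_i}m\Big)\frac{f_k}m-g_{ik}\Big]\\&=-\frac2\beta\langle(1-\nu_i)D_i\rangle-2\mathcal N+\frac1m\sum\nolimits_\times\big[2(f_k-g_{ik})+Pz_i\cdot Pz_k+(1-m)g_{ik}\big].\end{aligned}\tag{12}$$

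Since $\|z_i-\mu\|^2+(1-m)=2(1-f_i)\le2(1-x_i)$, both $\|Pz_i\|^2$ and $1-m$ are at most $2(1-x_i)$. By (5) and (9), each of the last two terms under $\sum_\times$ contributes at most $10\varepsilon\mathcal N$.

For the first term, symmetrization gives
$$\sum\nolimits_\times[f_k-g_{ik}]=-\frac1{2n^2}\sum_{i,j}\sum_{k\notin\mathcal C}(w_{ik}-w_{jk})(g_{ik}-g_{jk}).$$
The contribution of $\tilde p$ is nonpositive. For $p$, (7) gives
$$\beta(p_{ik}-p_{jk})(g_{ik}-g_{jk})=H(p_{ik},p_{jk})+(p_{ik}-p_{jk})\Delta_{ij}\ge-\tfrac14(p_{ik}+p_{jk})\Delta_{ij}^2.$$
By (9), the first term is thus also at most $O(\varepsilon\mathcal N)$.

Combining (4) and (12), we get $-8\varepsilon s^2\le-D/(2\beta)-2\mathcal N+O(\varepsilon/m)\mathcal N$. For large $C_0$, (11) then implies
$$D/\beta+\mathcal N\lesssim\varepsilon s^2,\qquad\text{and in particular }s>0.\tag{13}$$

**Step 5: the center is small.** Let $\rho_i=\operatorname{avg}_{j\ne i}(R_{ji}-1)$, so that $\langle\rho_i\rangle=0$. Averaging the formula for $\log R_{ji}$ over $j$ gives
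$$\rho_i=-\Big(\frac n{n-1}\Big)^2\beta m\,\xi_i+e_i,\qquad|e_i|\le D_i'+2D.\tag{14}$$
By (10), $\langle e_i^2\rangle\lesssim\beta\varepsilon D$ and $\langle\rho_i^2\rangle\lesssim D$. Therefore
$$\beta ms\lesssim\sqrt D\lesssim\sqrt{\beta\varepsilon}\,s.\tag{15}$$
It follows that $m\lesssim h^{-1/2}$. Hence $x_i\le\sqrt m\le1/2$, and $\bar\nu\le2\mathcal N$.

Equation (2) implies $\sum_kw_{ik}(f_k-f_ig_{ik})=0$. Average this over $i$. Since $|f_k|\le\sqrt m$, the negatives contribute $O(\sqrt m\,\bar\nu)$. The positives contribute $\frac1n\sum_{i,j}(p_{ij}-\pi_{ij})(f_i+f_j)d_{ij}$, and replacing $p_{ij}$ by $\pi_{ij}R_{ij}$ costs another $O(\sqrt m\,\bar\nu)$. Thus
$$\operatorname*{avg}_{i\ne j}\,(R_{ij}-1)(f_i+f_j)d_{ij}=O(\sqrt m\,\bar\nu).$$

Substitute $d_{ij}=(1-\bar x)-(x_i-\bar x)-(\log R_{ij}+\gamma_i)/\beta$. The third part contributes $O(\sqrt mD/\beta)$. So does the second, by (15), because $|x_i-\bar x|\le2m|\xi_i|$ and $\operatorname{avg}_j|R_{ij}-1|\lesssim\sqrt{D_i}$. The first part contributes $-(1-\bar x)m\langle\rho_i\xi_i\rangle$. Using (14) and then (13),
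$$\beta m^2s^2\lesssim ms\sqrt{\beta\varepsilon D}+\sqrt m\,(D/\beta+\bar\nu)\lesssim(\beta m+\sqrt m)\,\varepsilon s^2.$$
Since $s>0$ and $\beta\sqrt m\ge1$, we conclude that $m\lesssim\varepsilon$. This contradicts (11) for large $C_0$. ∎

### A.3 Proof of Theorem 1: the centers, and proof of Corollary 1

Let $K\le h+1$. On class-collapsed configurations with centers $\zeta$, the loss equals
$$\mathcal{LB}(\zeta)=\sum_y\log\Big(1+\kappa\sum_{k\ne y}e^{\beta(\zeta_y\cdot\zeta_k-1)}\Big).$$
Let $\bar S$ be the $K\times K$ matrix of block sums of $S$. Its off-diagonal entries are positive, and $\bar S\zeta=0$.

If a unit vector $v$ is orthogonal to all centers, then $\delta_i=u_{y_i}v$ in (3) shows that $\bar S\succeq0$. Otherwise $K\ge h\ge3$ and $\operatorname{rank}\bar S\le K-h\le1$. Then $\bar S=\pm bb^\top$, and $\bar S_{12}\bar S_{13}\bar S_{23}>0$ forces the plus sign.

The function $\mathcal{LB}$ is convex in the Gram matrix $G$ of the centers. So for any other centers,
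$$\mathcal{LB}(\zeta')\ge\mathcal{LB}(\zeta)+\tfrac\beta2\operatorname{tr}\bar S(G'-G)\ge\mathcal{LB}(\zeta).$$
Global minimizers of $\mathcal L$ are collapsed by A.2, so our point is one. As in Theorem 3 of Jeong et al. (2026), Jensen's inequality in $k$ and then in $y$ gives $\mathcal{LB}\ge K\log(1+\kappa(K-1)e^{-\beta K/(K-1)})$, with equality exactly at the regular simplex. ∎

**Proof of Corollary 1.** The loss is analytic on a compact manifold. By the Łojasiewicz inequality, gradient flow and small-step gradient descent each converge to a critical point (Absil et al., 2005). For a $C^1$ map with everywhere invertible differential, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). This applies to the time-one map of the flow and to the descent map with a small step. Hence almost every limit is second-order critical. ∎

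## Appendix B. Proofs below the Threshold

We tensor a rigid set of $86$ lines with finite-field frames and append a few small coordinates that move the result into a hemisphere. Letters introduced in Appendix A are reused. Matrix norms are Frobenius norms unless stated otherwise.

### B.1 A rigid set of lines

Let $u_1,\dots,u_{86}\in\mathbb R^6$ be unit vectors, one on each of the following lines:

- type A: the $80$ lines spanned by vectors with three entries $\pm1$ and three zeros;
- type B: the $6$ coordinate axes.

Signed coordinate permutations permute these lines, and the two types are the orbits. "Invariant" refers to this action. Put $W_{ab}=|u_a\cdot u_b|$ for $a\ne b$, and $W_{aa}=0$. Let $\mathcal I\subset\mathbb R^{86}$ be the plane of vectors that are constant on each type. Invariant matrices preserve $\mathcal I$ and $\mathcal I^\perp$.

By inspection, $\sum_au_au_a^\top=\frac{43}3I$ and $W_{ab}\le\frac23$. Also, the stabilizer of $u_a$ fixes only the multiples of $u_a$.

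**Lemma 3.**

(a) If $v\perp u_a$, then $\sum_{b:W_{ab}>0}(u_b\cdot v)^2\le10\|v\|^2$.

(b) If $y_{ab}=d_a\cdot u_b+u_a\cdot d_b$ vanishes whenever $W_{ab}=0$, then $y=0$.

(c) $W$ is nonsingular on $\mathcal I^\perp$.

(d) Up to sign, there is exactly one $t^*\in\mathcal I$ for which $W+t^*t^{*\top}$ acts on $\mathcal I$ as a multiple of $\mathbf 1\mathbf 1^\top$. It is nonconstant and can be taken positive.

**Proof.** (a) Consider $\sum_{u_b\perp u_a}u_bu_b^\top$ on $u_a^\perp$. For type B it equals $9I$. For type A its eigenvalue is $6$ inside the support of $u_a$, and $1+\frac43+2=\frac{13}3$ outside. Subtract it from $\frac{43}3I$.

(b) After subtracting an infinitesimal rotation, we may assume that $d_a=0$ on type B. For type A, orthogonality to the axes then gives $d_a(i)=\phi_a(i)u_a(i)$ for some numbers $\phi_a(i)$. Write $\sigma_i$ for the signs of the entries of $u_a$.

Fix coordinates $i,j$. Two orthogonal vectors whose supports meet in $\{i,j\}$ have opposite values of $\phi(i)-\phi(j)$. These pairs form a connected bipartite graph, with sides given by $\sigma_i\sigma_j$. Hence $\phi_a(i)-\phi_a(j)=\sigma_i\sigma_jk_{ij}$ with $k_{ij}$ independent of $a$. Summing around a triple and varying the signs gives $k_{ij}=0$. Thus $d_a$ is a multiple of $u_a$, and $y_{aa}=0$ gives $d_a=0$.

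(c) For $a,b$ of type A, with signs $\sigma,\sigma'$,
$$3W_{ab}=\mathbf 1_{\text{supports meet}}+\mathbf 1_{\text{supports equal}}+\sum_{\{i,j\}\text{ in both supports}}\sigma_i\sigma_j\sigma'_i\sigma'_j-5\cdot\mathbf 1_{a=b}.$$
The third term is a sum of outer products of orthogonal vectors of squared norm $16$. So on functions that sum to zero over each support, the eigenvalues are $11$ and $-5$. On mean-zero functions of the support, the eigenvalue is $-5$ or $3$, according as the function is even or odd under complementation.

The mean-zero functions on type B couple only to the odd functions, and they do so injectively. The remaining block of $W$ is therefore $\begin{pmatrix}I&M\\M^\top&0\end{pmatrix}$ with $M$ injective, which is nonsingular.

(d) The averages of $W$ over the AA, AB and BB blocks are $5/16$, $\sqrt3/6$ and $0$. The condition is $t_A^2+\frac5{16}=t_At_B+\frac{\sqrt3}6=t_B^2$. Equivalently, $(t_B-t_A)^2=\frac{\sqrt3}3-\frac5{16}$ and $t_B^2-t_A^2=\frac5{16}$. The claim follows from $0<\frac{\sqrt3}3-\frac5{16}<\frac5{16}$. ∎

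Write $W=W_+-W_-$ on $\mathcal I^\perp$ for the decomposition into positive and negative parts. Put $X^*=t^*t^{*\top}\oplus W_-$ and $d_0=\operatorname{rank}X^*$.

### B.2 Finite-field frames

Let $q$ be a large power of $5$, and let $r$ be the largest power of $5$ not exceeding $q/\log^2q$. Set
$$N=q^2r,\quad n=86N,\quad h=6q^2(r-1)+d_0,\quad\vartheta=\frac1{q(r-1)},\quad\sigma=\beta\vartheta,\quad\eta=\frac q\beta.$$
Then $q\asymp1/\tau_h$ and $\sqrt\vartheta\asymp\tau_h\log h$. In the temperature range of Proposition 1, $\sigma=o(1)$ as $q\to\infty$, and $\eta$ is as small as we wish once $C$ is large.

Let $\psi$ be a nontrivial additive character of $\mathbb F_q$, let $\chi$ be the quadratic character, and let $R\subset\mathbb F_q$ be an additive subgroup of size $r$. We use three classical facts (Lidl and Niederreiter, 1997, Chapter 5).

- For $\alpha\ne0$, $\sum_x\psi(\alpha x^2)=\chi(\alpha)\mathfrak g$, where $\mathfrak g^2=q$.
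- Prescribing $\chi(x-\alpha)\in\{\pm1\}$ at $k$ distinct points $\alpha$ leaves $2^{-k}q+O(k\sqrt q)$ values of $x$.
- For $\gamma\ne0$, $|\sum_{v\ne0}\psi(tv+\gamma/v)|\le2\sqrt q$. Averaging over $t\in R^\perp$ gives $|\sum_{v\in R\setminus0}\psi(\gamma/v)|\le2\sqrt q=o(r)$.

Choose distinct $\alpha_1,\dots,\alpha_{86}\in\mathbb F_q$ and distinct $\alpha'_1,\dots,\alpha'_{86}\in\mathbb F_q$. Write $\alpha_{ab}=\alpha_a-\alpha_b$, and similarly $\alpha'_{ab}$. We impose two conditions:

- $\epsilon_{ab}:=\chi(\alpha_{ab}\alpha'_{ab})=-\operatorname{sign}(u_a\cdot u_b)$ whenever $W_{ab}>0$;
- no Möbius map sends four of the $\alpha_a$ to the corresponding $\alpha'_a$.

The second fact lets us choose the $\alpha'_a$ one at a time, since the Möbius condition excludes only $O(1)$ values at each step.

Put $Q_{ab}(x)=x_1^2/\alpha_{ab}+x_2^2/\alpha'_{ab}$. For fixed $a$ and $k\ne0$, **at most two indices $b$ share a value of $Q_{ab}(k)$**. Indeed, three such indices would give an invertible affine relation between $1/\alpha_{ab}$ and $1/\alpha'_{ab}$, and hence a forbidden Möbius map.

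A sample is a triple $i=(a,x,s)$, where $x\in\mathbb F_q^2$ and $s$ is a character of $R$. Its *layer* is $a$, and its *fiber* is $(a,x)$. Define
$$e_i(\ell,v)=s(v)\,\psi\Big(\ell\cdot x-\frac{\alpha_a\ell_1^2+\alpha'_a\ell_2^2}{4v}\Big),\qquad(\ell,v)\in\mathbb F_q^2\times(R\setminus0).$$
With the averaging inner product, these are unit vectors in the real space of functions satisfying $e(-\ell,-v)=\overline{e(\ell,v)}$. That space has dimension $q^2(r-1)$.

Within a layer, each fiber is a regular simplex and different fibers are orthogonal. So the matrix $E_a$ whose rows are the $e_i$ of layer $a$ satisfies $E_a^\top E_a=\frac r{r-1}I$ and $E_a^\top\mathbf 1=0$.

For $a\ne b$, call $(a,x,s)$ and $(b,x',s')$ *adjacent* if $s'(v)=s(v)\psi(vQ_{ab}(x-x'))$ for all $v\in R$. Evaluating the Gauss sums gives
$$e_i\cdot e_j=\begin{cases}\epsilon_{ab}/q&\text{if }i,j\text{ are adjacent},\\-\epsilon_{ab}\vartheta&\text{otherwise.}\end{cases}\tag{16}$$
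The set $N_b(i)$ of neighbors of $i$ in layer $b$ has one element in each of the $q^2$ fibers. By (16), the adjacency matrix between two layers has operator norm $q$ on vectors orthogonal to the constants.

For $i=(a,x,s)$, let $j(x')$ be its neighbor in the fiber $(b,x+x')$. Another Gauss sum gives, for $k\in\mathbb F_q^2$,
$$\hat e_{b,k}:=\frac1q\sum_{x'}\psi\Big(-\frac{k_1x'_1}{\alpha_{ab}}-\frac{k_2x'_2}{\alpha'_{ab}}\Big)e_{j(x')}=\epsilon_{ab}\,\psi\Big(\frac{2k\cdot\ell-Q_{ab}(k)}{4v}\Big)\,e_i(\ell,v).\tag{17}$$
In particular, $\sum_{j\in N_b(i)}e_j=\epsilon_{ab}q\,e_i$.

### B.3 An exact critical point

Let $\mathcal M$ be the set of invariant positive semidefinite $86\times86$ matrices of rank $d_0$. For $X\in\mathcal M$ near $X^*$, choose $m_a\in\mathbb R^{d_0}$ with $m_a\cdot m_b=\vartheta X_{ab}$. Put $\theta_a=1-\vartheta X_{aa}$, and for $i$ in layer $a$ set
$$z_i=\big(\sqrt{\theta_a}\,u_a\otimes e_i,\ m_a\big)\in\mathbb S^{h-1}.\tag{18}$$

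The block of $X$ on $\mathcal I$ is $tt^\top$ with $t$ near $t^*$. We may therefore take the first coordinate of $m_a$ to be $\sqrt\vartheta\,t_a\gtrsim\sqrt\vartheta$. This gives part 2 of Proposition 1. Part 3 holds because $E_a^\top\mathbf 1=0$. Also $Z^\top Z\succeq I$, since $N\vartheta\ge q$.

Call a pair of distinct samples *soft* if they share a fiber, or if they are adjacent and $W_{ab}>0$. Call every other pair of distinct samples *hard*. Each sample has at most $n/r$ soft partners. Soft pairs have $g_{ij}\lesssim-1/q$, and hard pairs have $g_{ij}=O(\vartheta)$.

We use the notation of Section 4.1 for $\mathcal F$, with unit anchor weights and no negatives. Then $p_{ij}=O(1/n)$ for all pairs, and $p_{ij}=(1+o(1))/n$ for hard pairs.

**Lemma 4.** For small $\eta$ and large $q$, some $X$ near $X^*$ makes (18) a critical point of $\mathcal F$ with $S\succeq-O(q/n)I$.

**Proof.** *Choice of $X$.* For $i$ in layer $a$, write the sum of $e^{\beta g_{ij}}$ over the $j\ne i$ in layer $b$ as $N\Omega_{ab}e^{\sigma X_{ab}}$. With $\theta=\sqrt{\theta_a\theta_b}$,
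$$\Omega_{ab}=\Big(1-\frac1r\Big)e^{\sigma\theta W_{ab}}+\frac1re^{-\beta\theta W_{ab}/q}\quad(a\ne b),\qquad\Omega_{aa}=1-\frac1{q^2}+\frac{r-1}Ne^{-\beta\theta/(r-1)}.$$
Since $1/r\le\sigma\eta$, we have $\log\Omega_{ab}=\sigma W'_{ab}+O(\sigma\vartheta)$, where $W'=W+O(\eta)$ does not depend on $X$. Also
$$\operatorname*{avg}_{j\ne i}g_{ij}=\frac{N\vartheta\sum_bX_{ab}-1}{n-1}.$$
Let $P_0=I-\mathbf 1\mathbf 1^\top/86$. Since $\vartheta=o(\sigma)$, a Taylor expansion gives, uniformly near $X^*$,
$$\frac{\mathcal F}n=\text{const}+\frac{\sigma^2}{2\cdot86^2}\Big(\|(W+X)P_0\|^2+O(\eta)+o(1)\Big).$$

The point $X^*$ is a strict local minimizer of $\|(W+X)P_0\|^2$ on $\mathcal M$. On $\mathcal I$ this is Lemma 3(d). On $\mathcal I^\perp$, the unique positive semidefinite minimizer of $\|W+X\|$ is $W_-$. Hence $\mathcal F$ has a local minimizer $X\in\mathcal M$ in any prescribed neighborhood of $X^*$, once $\eta$ is small and $q$ is large. Fix this $X$.

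*Criticality.* By (17) and the choice of signs,
$$\sum_jw_{ij}\sqrt{\theta_b}\,u_b\otimes e_j=\Big(\sum_bk_{ab}\operatorname{sign}(u_a\cdot u_b)\,u_b\Big)\otimes e_i,$$
where on the left $b$ is the layer of $j$, and $(k_{ab})$ is invariant with entries $O(q/n)$. The vector in parentheses is fixed by the stabilizer of $u_a$. So it equals $\lambda_a\sqrt{\theta_a}u_a$ with $\lambda_a=O(q/n)$.

Define $S$ using these multipliers. It annihilates the first block of columns of $Z$. Let $S_0$ be the invariant symmetric matrix by which $S$ acts on vectors constant on layers. The derivative of $\mathcal F$ along $\mathcal M$ is then a positive multiple of $\operatorname{tr}(S_0\,dX)$. Along the curve $(I+tS_0X)X(I+tS_0X)^\top$ this trace is $2\|S_0X\|^2$. Hence $S_0X=0$ and $SZ=0$.

*The lower bound on $S$.* On vectors with zero layer sums, $S$ has operator norm $O(q/n)$. This is because the adjacency and fiber matrices have norm at most $q$ there, and their coefficients in $S$ are $O(1/n)$.

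The expansion of $\Omega$ also gives
$$S_0=\frac\sigma{86}\big[(W+X)P_0+P_0(W+X)+O(\eta)+o(1)\big].$$
On $\mathcal I^\perp$ the bracket is close to $2W_+$. It vanishes on the range of $X$, and by Lemma 3(c) it is positive definite on the kernel of $X$ in $\mathcal I^\perp$. So $S_0\succeq0$ on $\mathcal I^\perp$.

On the plane $\mathcal I$ we have $S_0t=0$, so $S_0=k\,bb^\top$ for a unit vector $b\perp t$. Since $t^*$ is nonconstant, $|b\cdot\mathbf 1|\gtrsim1$. Finally, $\sum_{i,j}w_{ij}=0$ gives $k(b\cdot\mathbf 1)^2=-\sum_a\lambda_a=O(q/n)$. ∎

### B.4 Stability

Soft pairs carry too little softmax weight to help in (3). We must therefore show that the hard pairs alone make the configuration rigid. Let $\Pi$ be the orthogonal projection onto the column space of $Z$.

**Lemma 5.** Let $x\in\mathbb R^n$ be supported on the soft partners of $i$. Let $\phi$ be its projection onto the span of the indicators of the sets $N_b(i)$. Then for some $\Delta\in\mathbb R$,
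$$\|\Pi(x+\Delta\mathbf 1_i)\|^2\le\frac3{43}\Big[10\|\phi\|^2+\frac53\big(\|x\|^2-\|\phi\|^2\big)\Big]+o(1)\|x\|^2.$$

**Proof.** We will choose $\Delta=O(\|x\|)$. The vector $x'=x+\Delta\mathbf 1_i$ is supported on at most a $1/r$ fraction of each layer, so its projection onto layer-constant vectors has norm $o(\|x\|)$. By the two tight-frame identities,
$$\|\Pi x'\|^2=\frac3{43}\Big\|\sum_jx'_j\,u_b\otimes e_j\Big\|^2+o(1)\|x\|^2,$$
where $b$ is the layer of $j$. Expand $x$ in characters on each $N_b(i)$. The neighbors of $i$ then contribute $\sum_{b,k}\hat x_{b,k}\,u_b\otimes\hat e_{b,k}$. By (17), different values of $k$ are orthogonal. The fiber of $i$ is orthogonal to every $k\ne0$.

For $k\ne0$, the Kloosterman bound gives $\langle\hat e_{b,k},\hat e_{b',k}\rangle=o(1)$ unless $Q_{ab}(k)=Q_{ab'}(k)$. Each $b$ has at most one such $b'\neq b$. So the Gram matrix of the vectors $u_b\otimes\hat e_{b,k}$ has operator norm at most $1+\frac23+o(1)$.

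The terms with $k=0$ sum to $(\sum_b\pm\hat x_{b,0}u_b)\otimes e_i$, where $\sum_b\hat x_{b,0}^2=\|\phi\|^2$. Choose $\Delta$ to cancel the total component along $u_a\otimes e_i$. By Lemma 3(a), what remains of these terms has squared norm at most $10\|\phi\|^2$. What remains of the fiber terms is orthogonal to it, and has squared norm at most $\frac r{r-1}$ times that of $x$ on the fiber. ∎

**Lemma 6.** Let $Y$ be symmetric with zero diagonal and $(I-\Pi)Y(I-\Pi)=0$. Then for all real $\rho_1,\dots,\rho_n$,
$$\mathcal H:=\sum_{(i,j)\text{ hard}}(Y_{ij}-\rho_i)^2\gtrsim\|Y\|^2.$$

**Proof.** By symmetry, $\sum_{\rm hard}(\rho_i-\rho_j)^2\le4\mathcal H$. Each sample has at most $n/r$ soft partners, so $n\sum_i(\rho_i-\bar\rho)^2\lesssim\mathcal H$. We may thus assume that all $\rho_i$ equal one number $\rho$.

Partition the ordered pairs of samples into *relations*. For two distinct layers, the relations are adjacent and nonadjacent. Within a layer, they are equal, distinct in one fiber, and in different fibers. Let $\mathcal A$ be the space of matrices that are constant on each relation. Its $(a,b)$ block is spanned by $\mathbf 1\mathbf 1^\top$ and $E_aE_b^\top$, together with $I$ if $a=b$.

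Thus $\mathcal A$ is an algebra closed under transposition. It contains $ZZ^\top$, and hence $\Pi$. So the orthogonal projection onto $\mathcal A$ commutes with multiplication by $\Pi$ on either side. Both components of $Y$ satisfy the hypotheses, and $\mathcal H$ splits orthogonally. It suffices to treat two cases.

*Case 1: $Y\perp\mathcal A$ and $\rho=0$.* Let $T$ be the restriction of $Y$ to soft pairs, and let $\phi_i$ be the projection in Lemma 5 for its $i$-th row. On the edges between two layers, $T$ has sum zero. The mean-zero functions of the left endpoint and those of the right endpoint have correlation at most $q/q^2$. Since $T$ is symmetric,
$$\sum_i\|\phi_i\|^2\le\tfrac12(1+1/q)\|T\|^2.$$
Lemma 5 therefore gives a diagonal matrix $\Delta$ with $\|(T+\Delta)\Pi\|^2\le(\frac{35}{86}+o(1))\|T\|^2$. The hypotheses on $Y$ imply
$$\|T\|^2=\operatorname{tr}\big((T+\Delta)Y\big)\le\sqrt2\,\|(T+\Delta)\Pi\|\,\|Y\|.$$
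Hence $\|T\|^2\le(\frac{35}{43}+o(1))\|Y\|^2$, and $\mathcal H\ge\|Y\|^2/6$.

*Case 2: $Y\in\mathcal A$.* Vectors that are constant on fibers and have zero layer sums lie in $\ker\Pi$. So the blocks of $Y$ have the form $y_{ab}E_aE_b^\top+s_{ab}\mathbf 1\mathbf 1^\top$. Here $y_{aa}=-s_{aa}$ and $\|Y\|^2\asymp N\|y\|^2+N^2\|s\|^2$.

The hypothesis has two further consequences. First, $b^\top sb=0$ for the vector $b\in\ker X$ from the proof of Lemma 4. Hence $|\rho|\lesssim\|s-\rho\mathbf 1\mathbf 1^\top\|$. Most entries of each block are hard and equal $s_{ab}+O(\vartheta|y_{ab}|)$, so
$$N^2\|s\|^2\lesssim\mathcal H+q^2\|y\|^2.$$

Second, the form $y_{ab}/\sqrt{\theta_a\theta_b}$ vanishes on the linear dependencies among the $u_a$. It therefore equals $d_a\cdot u_b+u_a\cdot d_b$ for some vectors $d_a$. Lemma 3(b) gives $\|y\|^2\lesssim\sum_{W_{ab}=0}y_{ab}^2$. All entries of a block with $u_a\perp u_b$ are hard, so
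$$N\|y\|^2\lesssim\mathcal H+N\|s\|^2.$$
Since $q^2=o(N)$, the two displayed bounds give the claim. ∎

**Proof of Proposition 1.** Only part 1 remains. Orthogonality to the rotation orbit means that $Z^\top\delta$ is symmetric. The matrix $Y=\delta Z^\top+Z\delta^\top$ satisfies the hypotheses of Lemma 6, and
$$\|Y\|^2=2\|\delta Z^\top\|^2+2\|Z^\top\delta\|^2\ge2\|\delta\|^2.$$
By (3) and Lemmas 4 and 6, there are absolute constants $c',C'>0$ with
$$\operatorname{Hess}\mathcal F[\delta,\delta]\ge\frac\beta n(c'\beta-C'q)\|\delta\|^2\ge h^{-1}\|\delta\|^2,$$
provided that $\eta=q/\beta$ is small and $q$ is large. ∎

### B.5 Proof of Theorem 2

Let $Z_y$ denote the features of class $y$. The loss is a sum of nonnegative terms,
$$\mathcal L=\sum_y\frac{\mathcal F(Z_y)}{B_y}+\sum_ia_i\log\frac1{1-\nu_i}.\tag{19}$$
Let $\mathcal U$ be the compact set of configurations in which $Z_1$ lies within geodesic distance $h^{-4}$ of the rotation orbit of $Z^*$. The other classes are unrestricted. On $\mathcal U$ we have $V_1=1-o(1)$.

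Along unit-speed geodesics, the third derivative of $\mathcal F$ is $O(n\beta^3)\le h^3$. A shortest geodesic from the orbit is orthogonal to it. So Proposition 1 and Taylor's theorem give, with $L_0=\mathcal F(Z^*)/n$,
$$\mathcal L\ge L_0\ \text{ on }\mathcal U,\qquad\mathcal L\ge L_0+h^{-11}\ \text{ on }\partial\mathcal U.$$

Next we exhibit a point of $\mathcal U$ with smaller loss than any boundary point. Choose independent uniform unit vectors $v_2,\dots,v_K$ in $o^\perp$. By a union bound, with positive probability all $|v_k\cdot z_i^*|$ and all $|v_k\cdot v_l|$ with $k\neq l$ are $O(\sqrt{\log h/h})$. This is $o(\tau_h\log h)$.

Put $Z_1=Z^*$, and collapse class $k$ to $\zeta_k=(v_k-o)/\sqrt2$. Then $\zeta_k\cdot z_i^*\le-\frac c2\tau_h\log h$ and $\zeta_k\cdot\zeta_l\le3/4$. The positive part of $\Gamma_i$ is $1+o(1)$ in class $1$ and $e^\beta$ in the other classes. Hence the last sum in (19) is
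$$O\big(K^2h^{-cC_1/2}+K^2e^{-\beta/4}\big)\le h^{-12}$$
for large $C_1$.

The minimum of $\mathcal L$ over $\mathcal U$ is therefore attained in the interior, at a local minimizer. The set $\{Z\in\mathcal U:\mathcal L<L_0+h^{-11}\}$ is open, nonempty and invariant under gradient flow.

It remains to check that this local minimizer is not global. With $R_{ij}=(n-1)p_{ij}$ evaluated for $\mathcal F$ at $Z^*$, we have $L_0=\operatorname{avg}_{i\ne j}(R_{ij}-1-\log R_{ij})$. Soft pairs have $R_{ij}\le1/2$ and make up a fraction $\gtrsim1/r$ of all pairs, so $L_0\gtrsim1/r$. Collapsing class $1$ to $o$ instead gives loss $O(K^2e^{-\beta/4})=o(1/r)$. ∎
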